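\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title[Three sum-product statistics characterize the extremes]{Any three sum-product Hill statistics characterize the extremal domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n(p)$, $p\ge1$, be the sum-product statistics that extend those of Hill and of Dekkers, Einmahl and de Haan. We prove that any three of them, whatever their orders, characterize each extremal domain of attraction through their limits in probability. No regularity or moment assumption is made on the underlying distribution. Three cannot be replaced by two: for $p<q\le p^{3/2}/90$, the asymptotic agreement of $T_n(p)^{1/p}$ and $T_n(q)^{1/q}$ characterizes the Gumbel domain for the logarithms of the data if and only if $p$ divides $q$. The main tool is a rigidity theorem for holomorphic functions satisfying $y^{(j)}=\kappa_ju^jy$ for three values of $j$, which we obtain from Bott's vanishing argument.
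\end{abstract}

\maketitle

\section{INTRODUCTION}

Consider independent observations $X_1,X_2,\dots$ with a common distribution function (d.f.) $F$ such that $F(1)=0$. Put $Y_i=\log X_i$ and $G(y)=F(e^y)$, and write $Y_{1,n}\le\dots\le Y_{n,n}$ for the order statistics. For integers $0\le l<k<n$, Lo \cite{lo} introduced a family of sum-product statistics indexed by $p=1,2,\dots$. His representation of them as iterated integrals of the empirical tail gives the closed form
\begin{equation}\label{T}
T_n(p)=\frac1{p!\,k}\sum_{i=1}^k\bigl(Y_{n-i+1,n}\wedge Y_{n-l,n}-Y_{n-k,n}\bigr)^p,
\end{equation}
which we take as the definition. For $l=0$, $T_n(1)$ is the statistic of Hill \cite{hill}, and $2T_n(2)$ is the second moment used by Dekkers, Einmahl and de Haan \cite{dedh}.

Denote by $D(\varphi_\gamma)$, $D(\psi_\gamma)$ and $D(\Lambda)$ the Fr\'echet, Weibull and Gumbel domains of attraction, and by $\Gamma$ their union. When $F\in D(\varphi_\gamma)$, every one of the statistics
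\[
H_n(p)=T_n(p)^{1/p}
\]
estimates $1/\gamma$; see Segers \cite{segers} and Kevei, Oluoch and Viharos \cite{kov}. The joint limit laws of the family for $F\in\Gamma$ are the subject of \cite{lo}.

Behind \cite{lo} stands the converse problem: which statistics can tell, by their limits alone, that $F$ lies in a given domain? Mason \cite{mason} showed that Hill's statistic does so for the Fr\'echet domain. Lo \cite{howmany} treated the whole of $\Gamma$ with nine statistics, built from the orders $1$ and $2$ and from auxiliary quantities. At the level of the d.f., de Haan \cite{dh70,dh94} characterized the domains through the first two moments of the excess. Geluk \cite{geluk} and Peng, Liu and Nadarajah \cite{pln} used conditional moments of higher order.

As far as we know, all earlier converses for ratios of moments involve consecutive orders. These lead to a differential equation of order two, which can be integrated. Other orders lead to nonlinear equations of high order, similar to the Emden--Fowler equations for which Kozlov \cite{kozlov} and Astashova \cite{asta} found oscillating solutions.

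Our aim is to treat arbitrary orders. We show that oscillating tails can deceive two members of the family, according to an arithmetic relation between their orders, and that no tail can deceive three.

Section 2 states the results. Section 3 studies an overdetermined differential system in the complex domain and is the core of the paper. Section 4 contains the proofs of the theorems. For the standard facts of extreme value theory we refer to \cite{dhf}.

\section{STATEMENT AND DISCUSSION OF THE RESULTS}

The sequences $k=k(n)$ and $l=l(n)$ will satisfy
\begin{equation}\tag{K}
k\to\infty,\qquad k/n\to0,\qquad l/k\to0 .
\end{equation}
We write (K+) when, in addition, $k(n+1)/k(n)\to1$. A ratio of statistics is set to $0$ when its denominator vanishes. For $0<\gamma\le\infty$ put
\[
\chi_\gamma(p)=\prod_{i=1}^p(1+i/\gamma)^{-1/p},\qquad
\Gamma_\gamma=\begin{cases}D(\psi_\gamma),&\gamma<\infty,\\ D(\Lambda),&\gamma=\infty.\end{cases}
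\]
Thus $\chi_\infty\equiv1$.

\subsection{THREE ORDERS}

\begin{theorem}\label{th1}
Let $1\le p<q<r$ be arbitrary integers, let $0<\gamma\le\infty$, and fix sequences satisfying {\rm(K+)}. Then $G\in\Gamma_\gamma$ if and only if
\begin{equation}\label{ratios}
\left(\frac{H_n(q)}{H_n(p)},\frac{H_n(r)}{H_n(p)}\right)\overset{\mathbb P}{\longrightarrow}
\left(\frac{\chi_\gamma(q)}{\chi_\gamma(p)},\frac{\chi_\gamma(r)}{\chi_\gamma(p)}\right).
\end{equation}
\end{theorem}

In terms of the original observations, this reads as follows.

\begin{corollary}\label{cor}
Under the same assumptions, with $0<\gamma<\infty$:
\begin{enumerate}
\item[(i)] $F\in D(\varphi_\gamma)$ iff both ratios tend to $1$ and $H_n(p)\to1/\gamma$ in probability;
\item[(ii)] $F\in D(\Lambda)$ iff both ratios tend to $1$ and $H_n(p)\to0$ in probability;
\item[(iii)] $F\in D(\psi_\gamma)$ iff \eqref{ratios} holds.
\end{enumerate}
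\end{corollary}

Theorem \ref{th1} rests on a local statement, which involves neither positivity nor growth conditions.

\begin{definition}
Let $0<a<b<c$ be integers, let $c<\alpha\le\infty$, and put $\kappa_j=\prod_{0\le i<j}(1-i/\alpha)$. A solution is a pair $(y,u)$ of holomorphic functions without zeros on a disc such that
\begin{equation}\label{sys}
y^{(j)}=\kappa_j\,u^j\,y\qquad\text{for } j=a,b,c .
\end{equation}
\end{definition}

\begin{theorem}\label{th2}
If $\alpha<\infty$, every solution has the form $y=A(x-x_0)^\alpha$. If $\alpha=\infty$, then $u$ is constant for every solution.
\end{theorem}

\subsection{TWO ORDERS}

Let $\|x\|$ denote the distance from $x$ to the nearest integer.

\begin{theorem}\label{th3}
Let $1\le p<q$ be integers.
\begin{enumerate}
\item[(i)] If $p$ divides $q$ and {\rm(K+)} holds, then $H_n(q)/H_n(p)\to1$ in probability iff $G\in D(\Lambda)$.
\item[(ii)] If $\|q/p\|\ge(90q/p^2)^2$, there is a continuous $F$, with $F\notin\Gamma$ and $G\notin\Gamma$, such that $H_n(q)/H_n(p)\to1$ in probability for all sequences satisfying {\rm(K)}.
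\end{enumerate}
In particular, for $q\le p^{3/2}/90$, the equivalence in {\rm(i)} holds if and only if $p$ divides $q$.
\end{theorem}

\begin{remark}
Part (ii) applies, for instance, to $q=p+1$ with $p\ge10^4$. So three is the least number for which Theorem \ref{th1} holds with all choices of orders. We do not classify the pairs left out by (i) and (ii), and the constant $90$ is not optimized.
\end{remark}

\begin{remark}
The plan for Theorem \ref{th2} is the following. The jets of a solution, taken modulo changes of scale, generate a compact variety foliated by curves. By an argument of Bott \cite{bott}, the degree of this variety must come from self-similar solutions. Three equations leave only one such solution, and it contributes nothing. For the use of Bott's theorem on invariant subvarieties of foliations, see \cite{cp}. The main difficulty is compactness, because the vector field is singular at the zeros of $y$ and $y^{(a)}$.
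\end{remark}

\section{TECHNICAL LEMMAS ON THE DIFFERENTIAL SYSTEM}

No sample appears in this section, so $k$ and $n$ are free to denote other integers. Eliminating $u$ from \eqref{sys} gives
\begin{equation}\label{elim}
\bigl(y^{(k)}/\kappa_k\bigr)^a\,y^{k-a}=\bigl(y^{(a)}/\kappa_a\bigr)^k,\qquad k=b,c .
\end{equation}
For $N\ge b$, the $N$-jet of $y$ at $x$ is $(y_0,\dots,y_N)$, where $y_k=y^{(k)}(x)$. The torus $\T=(\C^*)^2$ acts on solutions by $y\mapsto Ay(\rho x)$, and on jets by $y_k\mapsto A\rho^ky_k$. Its generators are $E_0=\sum y_k\partial_k$ and $E_1=\sum ky_k\partial_k$. Let
\[
\Omega_N=\{(y_0,\dots,y_{a-1})\ne0,\ (y_a,\dots,y_{b-1})\ne0\}\subset\C^{N+1}.
\]
Call a point \emph{normalized} if $\max_{k<a}|y_k|=\max_{a\le k<b}|y_k|=1$. Each point of $\Omega_N$ is normalized by a unique pair $A,\rho>0$, which depends continuously on it. The action on $\Omega_N$ is therefore proper. The quotient is a complex orbifold with charts $\{y_i=y_j=1\}$, $i<a\le j<b$.

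\subsection{BOUNDS FOR THE DERIVATIVES}

\begin{lemma}\label{l1}
The normalized $b$-jets of solutions form a bounded set.
\end{lemma}

\begin{proof}
Take a solution near $0$, and write $f=y^{(a)}$ and $g=y^{(b)}$.

\emph{Step 1: choice of rays.} Let $R(\vartheta)$ be the distance to which the solution can be continued, with $y$ and $u$ free of zeros, in the direction $\vartheta$. Call $\vartheta$ exceptional if $R(\vartheta)<\infty$ and if, at the end point $x_0$, the derivatives of order less than $b$ have limits with $y(x_0)\neq0$ and $f(x_0)=0$. We claim that the exceptional directions are countable.

Along such a ray, $f^{(b-a)}=(\kappa_b/\kappa_a)u^{b-a}f$ with $u$ bounded. By Gronwall's inequality there is a first $j<b-a$ with $f^{(j)}(x_0)\ne0$. Go back from $x_0$ a distance $\varepsilon$ along the ray, and then follow the circle $|x-x_0|=\varepsilon$ for at most one turn in either sense. As long as the solution continues, its derivatives of order less than $b$ stay within $O(\varepsilon)$ of their limits, because \eqref{elim} bounds $g$. Hence
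\[
f(x)=f^{(j)}(x_0)(x-x_0)^j/j!+O(\varepsilon^{j+1}).
\]
For small $\varepsilon$, $f$ and $y$ thus stay away from zero on the circle, and the continuation does not stop. The solution extends to a disc about $x_0$ slit along the prolongation of the ray. Therefore $\vartheta$ is a strict local minimum of $R$, and any function has at most countably many of these.

\emph{Step 2: the estimate.} It suffices to find $\delta\in(0,1)$ for which
\begin{equation}\label{bad}
\max_{k<a}|y_k|=1,\qquad\max_{a\le k<b}|y_k|\le\delta,\qquad|y_b|>1
\end{equation}
is impossible. Indeed, rescaling with $\rho=\delta$ then gives $|y_b|\le\delta^{-b}$ for normalized jets. The positive constants $C,c_0,c_1,c_2$ below depend only on $a,b,c,\alpha$.

Assume \eqref{bad} at $x=0$, with $\delta$ small, and choose $m<a$ with $|y_m|=1$. Let $P(x)=\sum_{k<a}y_kx^k/k!$. Choose a non-exceptional ray making an angle at least $\pi/(2a)$ with every nonzero root of $P$. On it, $|x-\zeta|$ is comparable to $|x|+|\zeta|$ for each root $\zeta$, so $|P(x)|\ge c_0|x|^m$. After a rotation, this ray is the positive axis.

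Put $g^*(x)=\max_{[0,x]}|g|$. Let $\tau$ be the supremum of the $x$ to which the solution continues with $g^*(x)x^{b-m}<\delta$. Then $0<\tau<1$. On $(0,\tau)$, Taylor's formula gives $|y-P|\le4\delta x^m$, whence
\begin{equation}\label{low}
|y(x)|\ge c_0x^m/2 .
\end{equation}
The derivatives of order less than $b$ have limits at $\tau$, and $f(\tau)\ne0$ because the ray is not exceptional. So the solution continues past $\tau$, and $g^*(\tau)=\delta\tau^{m-b}$.

By \eqref{low}, $|u(x)|^b\le C\delta\tau^{m-b}x^{-m}$. With $n=c-b$ we therefore have
\[
g^{(n)}=(\kappa_c/\kappa_b)u^ng,\qquad\int_0^\tau x^{n-1}|u(x)|^n\,dx\le C\delta^{n/b}.
\]
Taylor's formula \emph{at the point $\tau$} shows that, on $[0,\tau]$, $g$ is within $C\delta^{n/b}g^*(\tau)$ of a polynomial of degree less than $n$. The maxima of such a polynomial on $[0,\tau]$ and on $[\tau/2,\tau]$ are comparable. Hence $|g(x_1)|\ge c_1\delta\tau^{m-b}$ for some $x_1\in[\tau/2,\tau]$. Now \eqref{elim} and \eqref{low} give
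\[
|f(x_1)|\ge c_2\,\delta^{a/b}\tau^{m-a}.
\]
Taylor's formula at $0$ gives instead
\[
|f(x_1)|\le e\delta+g^*(\tau)\tau^{b-a}\le4\delta\tau^{m-a}.
\]
Since $a<b$, these bounds are incompatible for small $\delta$.
\end{proof}

From now on, fix a solution $y$. Let $V_N$ be the Zariski closure in $\C^{N+1}$ of the $\T$-orbits of its jets. It is irreducible, being the closure of a holomorphic image of a connected manifold. On $\{y_0y_a\neq0\}\subset\C^{b+1}$, define a vector field $D$ by
\[
Dy_k=y_{k+1}\quad(k<b),\qquad Dy_b=y_b\Bigl(\frac ba\,\frac{y_{a+1}}{y_a}-\frac{b-a}a\,\frac{y_1}{y_0}\Bigr),
\]
and put $y_k=D^ky_0$ for $k>b$.

By \eqref{elim}, the jets of solutions follow integral curves of $D$. So the local flow of $D$ preserves $V^\circ=V_b\cap\{y_0y_a\ne0\}$. On $V^\circ$, the triple $(y_k/(\kappa_ky_0))_{k=a,b,c}$ lies on the curve $\{(u^a,u^b,u^c):u\neq0\}$. Hence every point of $V^\circ$ is the jet of a solution. The graph of $(y_{b+1},\dots,y_N)$ over $V^\circ$ is dense in $V_N$ for the usual topology.

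\begin{lemma}\label{l2}
For each $N$, the normalized points of $V_N$ form a compact set.
\end{lemma}

\begin{proof}
For $N=b$ this follows from Lemma \ref{l1} and density. Let $W\to V_b\cap\Omega_b$ be the normalization in the sense of algebraic geometry, a finite map. It suffices to show that each $y_k$ is holomorphic on $W$. Since $W$ is normal, we need only exclude a pole along a prime divisor $\Sigma$.

If there is such a pole, $D$ also has a pole along $\Sigma$. Near a general point of $\Sigma$ write $\Sigma=\{t=0\}$ and $D=t^{-s}D_0$, where $s\ge1$ and $D_0$ is holomorphic and nonzero. For $k<b$, the function $D_0y_k=t^sy_{k+1}$ vanishes on $\Sigma$. On the other hand, the map $(y_0,\dots,y_{b-1})$ has finite fibres on $V_b\cap\Omega_b$, since these fibres are bounded algebraic subsets of a line. It is therefore an immersion at a general point of $\Sigma$. Consequently $D_0$ is transverse to $\Sigma$.

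Follow the integral curve of $D_0$ through this point, with parameter $\zeta$, and put $x=\int_0^\zeta t^s\,d\zeta$. On the curve, $y_0$ is a convergent power series $Y$ in $x^{1/(s+1)}$, we have $y_k=Y^{(k)}$, and \eqref{elim} holds. Since $y_0,\dots,y_b$ are bounded, all non-integer exponents of $Y$ exceed $b$.

Put $e_k=k+\operatorname{ord}Y^{(k)}$. The centre lies over $\Omega_b$, so $e_0$ and $e_a$ are integers with $e_0<a\le e_a<b$. By \eqref{elim}, $e_k$ is an affine function of $k\in\{0,a,b,c\}$. Thus $e_0<e_a<e_b<e_c$. In particular $e_b$ is an integer, since otherwise we would have $e_c=e_b$.

Suppose that $Y$ has a least non-integer exponent $e$. Then $e>e_b$. For $k=0,a,b$, divide $Y^{(k)}$ by its leading term and take the logarithm. The least non-integer exponent of the resulting series is $e-e_k$. By \eqref{elim}, the series for $k=b$ is a linear combination of the other two. This is impossible because $e-e_b<e-e_a<e-e_0$. So $Y$ is holomorphic in $x$ and every $y_k$ is bounded on the curve, which contradicts the existence of the pole.
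\end{proof}

\subsection{THE SELF-SIMILAR SOLUTION}

Let $\mathcal O$ be the $\T$-orbit of $(\kappa_k)_k$. This point is the jet at $0$ of $(1+x/\alpha)^\alpha$, or of $e^x$ if $\alpha=\infty$.

\begin{lemma}\label{l3}
{\rm(i)} At every point of $V_b\cap\Omega_b$ outside $\mathcal O$, the three vectors $(y_k)_{k<b}$, $(ky_k)_{k<b}$ and $(y_{k+1})_{k<b}$ are linearly independent.

{\rm(ii)} Let $\alpha<\infty$. A polynomial $Y$ satisfying \eqref{elim}, with $a\le\deg Y\le\alpha$, has degree $\alpha$ and equals $A(x-x_0)^\alpha$.
\end{lemma}

\begin{proof}
We first show that, for complex $\lambda,\mu$ and real $\rho>0$,
\begin{equation}\label{blocks}
\prod_{0\le i<k}|\lambda-\mu i|=\kappa_k\rho^k\quad(k=a,b,c)\quad\Longrightarrow\quad\mu=\lambda/\alpha .
\end{equation}
The ratios $|\lambda-\mu i|/(\rho(1-i/\alpha))$ have product $1$ over the integers of each of the disjoint intervals $[0,a-1]$, $[a,b-1]$ and $[b,c-1]$. The real quadratic $|\lambda-\mu x|^2-\rho^2(1-x/\alpha)^2$ thus has a zero in each interval. It vanishes identically, which proves \eqref{blocks}.

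(i) The first two vectors are independent on $\Omega_b$. So dependence means that $y_{k+1}=(\lambda-\mu k)y_k$ for $k<b$. This forces $y_0y_a\ne0$. The function $y_0(1+\mu x)^{\lambda/\mu}$, read as $y_0e^{\lambda x}$ if $\mu=0$, has the given jet at $0$, and its other jets lie in the same orbit. It therefore follows an integral curve of $D$ in $V^\circ$ and is a solution. By \eqref{blocks}, $y_k=y_0\lambda^k\kappa_k$.

(ii) Compare leading coefficients in \eqref{elim} and apply \eqref{blocks} with $\lambda=\deg Y$ and $\mu=1$. This gives $\deg Y=\alpha$. If the conclusion fails, we may assume after a translation and a multiplication that $Y=x^\alpha+\varepsilon x^\beta+\cdots$, with $\varepsilon\ne0$ and $0\le\beta\le\alpha-2$. Put $z_k=\prod_{i<k}(\beta-i)/(\alpha-i)\ge0$. Then \eqref{elim} gives $az_b+(b-a)z_0=bz_a$. However,
\[
z_{k+2}-2z_{k+1}+z_k=\frac{(\alpha-\beta)(\alpha-\beta-1)}{(\alpha-k)(\alpha-k-1)}\,z_k .
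\]
So $z_0,\dots,z_b$ is convex and not affine, a contradiction.
\end{proof}

\begin{lemma}\label{l4}
If $\alpha=\infty$ and $V_b$ meets $\mathcal O$, then $u$ is constant.
\end{lemma}

\begin{proof}
Let $d=\gcd(a,b,c)$, $I=\{0,a/d,b/d,c/d\}$, $L=\partial_x^d$ and $v=u^d$. Then $L^jy=v^jy$ for $j\in I$. Let $P(Z)$ be the divided difference of $j\mapsto Z^j$ at the first three points of $I$, and let
\[
R(Z)=\sum_{j\in I}Z^j\prod_{i\in I\setminus\{j\}}(j-i)^{-1}
\]
be the divided difference at all four. We have $P=(Z-1)^2P_1$ with $P_1(1)=1/2$, and $R=(Z-1)^3R_1$. Every solution satisfies
\begin{equation}\label{PR}
P(L)y=P(v)y,\qquad R(L)y=R(v)y .
\end{equation}

The only common root of $P$ and $R$ is $1$. This is a statement about tangents to monomial curves, for which we claim no novelty (compare \cite{bp}); here is a proof. At a common root, $Z^j=1+Bj$ on $I$ for some $B$, and $Z\ne0$. The function $|Z|^{2x}-|1+Bx|^2$ has four real zeros, so its third derivative vanishes somewhere. Hence $|Z|=1$, then $B=0$, and finally $Z=1$. It follows that $\gcd(P,R)=(Z-1)^2$.

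Suppose that $u$ is not constant. The function $v$ is regular on $V^\circ$, being a Laurent monomial in $y_0,y_a,y_b,y_c$, and $Dv\not\equiv0$. Since $V^\circ$ is irreducible, it contains a holomorphic arc through $(1,\dots,1)$ that does not lie in $\{Dv=0\}$. We obtain solutions $y_\varepsilon(x)$, holomorphic in $(\varepsilon,x)$ and equal to $e^x$ at $\varepsilon=0$. Rescale $x$ so that $v_\varepsilon(0)=1$. Then, for some $s\ge1$,
\[
v_\varepsilon=1+\varepsilon^s\eta(x)+O(\varepsilon^{s+1}),\qquad\eta\not\equiv0,\quad\eta(0)=0 .
\]

By \eqref{PR} and B\'ezout's identity, $(L-1)^2y_\varepsilon=O(\varepsilon^{2s})$. The equation $L^{a/d}y_\varepsilon=v_\varepsilon^{a/d}y_\varepsilon$ then gives $(L-1)y_\varepsilon=\varepsilon^s\eta e^x+O(\varepsilon^{s+1})$. Applying $L-1$ once more, we find
\[
\eta e^x=\sum_{\zeta^d=1}c_\zeta e^{\zeta x}.
\]
Since $\eta$ is not constant, $c_\zeta\ne0$ for some $\zeta\ne1$.

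Next, \eqref{PR} yields
\[
(L-1)R_1(L)\bigl[P(v_\varepsilon)y_\varepsilon\bigr]=P_1(L)\bigl[R(v_\varepsilon)y_\varepsilon\bigr]=O(\varepsilon^{3s}).
\]
The terms of order $\varepsilon^{2s}$ give $(L-1)R_1(L)(\eta^2e^x)=0$. By strict convexity of the disc, the coefficient of $e^{(2\zeta-1)x}$ in $\eta^2e^x$ is $c_\zeta^2$. Therefore $Z=(2\zeta-1)^d$ is a root of $R$.

As $R$ has rational coefficients, we may replace $\zeta$ by any root of unity of the same order $m$, where $m\geq2$ divides $d$. The mean real part of these roots is at most $1/2$, and at most $0$ if $m\le5$. Since $|2\zeta-1|^2=5-4\operatorname{Re}\zeta$, we can arrange that $|Z|\ge9$. Indeed, the lower bounds for $m=2$, $3\le m\le5$ and $m\ge6$ are $9$, $5^{3/2}$ and $27$.

But the coefficient of $Z^{c/d-j}$ in $R$ is at most $(1+j)^2$ times the leading one in modulus, and $\sum_{j\ge1}(1+j)^29^{-j}<1$. So $R(Z)\neq0$, a contradiction.
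\end{proof}

\subsection{A VANISHING LEMMA}

\begin{definition}
Let $t$ be real. A $t$-connection on an invariant open subset of $\Omega_N$ is a smooth $\T$-invariant form $\theta=\sum_{k<b}g_k\,dy_k$ such that
\[
\theta(E_0)=1,\qquad\theta(E_1)=t,\qquad\text{and}\qquad\sum_{k<b}g_ky_{k+1}=0\ \text{ on }V_N .
\]
\end{definition}

A $t$-connection exists near every orbit where the three vectors of Lemma \ref{l3}(i) are independent. To see this, solve the three linear equations in a chart, average over its finite group, and extend by invariance. Since the conditions are affine, $t$-connections can be glued by an invariant partition of unity. The next lemma is Bott's argument \cite{bott} in the form that we need.

\begin{lemma}\label{l5}
Let $t>a-1$, and assume that:
\begin{enumerate}
\item[(a)] $E_0,E_1,D$ are independent at a general point of $V_N$;
\item[(b)] $y_{k_0}\not\equiv0$ on $V_N$ for some $k_0\in(t,N]$;
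\item[(c)] each point of $V_N\cap\Omega_N$ has $y_k\ne0$ for some $k\in[t,N]$.
\end{enumerate}
Then there is no $t$-connection on a neighbourhood of $V_N\cap\Omega_N$.
\end{lemma}

\begin{proof}
By Lemma \ref{l2} and (a), $X=(V_N\cap\Omega_N)/\T$ is a compact analytic set of pure dimension $n\ge1$. Put
\[
\Psi=\sum_{0\le i<t\le k\le N}|y_i|^{M(k-t)/(k-i)}\,|y_k|^{M(t-i)/(k-i)},\qquad\theta_0=\frac2M\,\partial\log\Psi,
\]
where $M$ is so large that all nonzero exponents exceed $4$. The function $\Psi$ is of class $C^4$, and by (c) it is positive near $V_N\cap\Omega_N$. The torus multiplies it by $|A|^M|\rho|^{Mt}$. Thus $\theta_0$ is invariant, $\theta_0(E_0)=1$, $\theta_0(E_1)=t$, and $\omega_0=\bar\partial\theta_0$ descends to the quotient.

At a general point of $V_N$, the Levi form of $\log\Psi$ is a weighted variance of the linear forms
\[
\ell_{ik}=\frac{(k-t)\,d\log y_i+(t-i)\,d\log y_k}{k-i},
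\]
taken over the terms of $\Psi$ that do not vanish on $V_N$. Let $\xi$ be a tangent vector in its kernel, so that all $\ell_{ik}(\xi)$ are equal. Modulo $E_0$ and $E_1$ we may assume $\xi y_0=\xi y_{k_0}=0$, and then their common value is $0$. The forms $\ell_{ik_0}$ and $\ell_{0k}$ show that $\xi=0$. The Levi form is thus positive definite at general points of $X$, and $\int_X\omega_0^n\ne0$.

Suppose that $\theta$ is a $t$-connection. Then $\beta=\theta_0-\theta$ descends to the quotient, and so does $\omega=\bar\partial\theta=\sum\bar\partial g_k\wedge dy_k$. Apply $\bar\partial$ to the three defining identities on the regular part of $V_N$. This shows that the contractions of $\omega$ with $E_0$, $E_1$ and $D$ vanish there. As $\dim V_N=n+2$, assumption (a) gives $\omega^n=0$ on $X$. Hence, on $X$,
\[
\omega_0^n=\omega_0^n-\omega^n=d\Bigl(\beta\wedge\sum_{j=0}^{n-1}\omega_0^j\wedge\omega^{n-1-j}\Bigr).
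\]
Integration over an analytic set is a closed current \cite{lelong}. Applied in the orbifold charts with a partition of unity, this gives $\int_X\omega_0^n=0$, a contradiction.
\end{proof}

\section{PROOFS OF THE THEOREMS}

We shall twice use the following identity. Let $W$ be the geometric mean of finitely many numbers $w_i$ that are positive, or complex with ratios close to $1$. Since $\sum\log(w_i/W)=0$, we have
\begin{equation}\label{mean}
W=\sum\pi_iw_i,\quad\text{where }\sum\pi_i=1\text{ and }\pi_i\text{ is proportional to }\frac{\log(w_i/W)}{w_i/W-1}.
\end{equation}

\subsection{PROOF OF THEOREM \ref{th2}}

Suppose that $y$ violates the conclusion. Its jets then lie outside $\mathcal O$, so Lemma \ref{l3}(i) gives assumption (a) of Lemma \ref{l5}.

If $\alpha=\infty$, take $N=b$ and $t=a-1/2$. Assumptions (b) and (c) are clear. By Lemma \ref{l4}, $V_b$ does not meet $\mathcal O$. So $t$-connections exist locally, and hence globally, which contradicts Lemma \ref{l5}.

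If $\alpha<\infty$, take $t=\alpha$. By Lemma \ref{l3}(ii), $y$ is not a polynomial of degree at most $\alpha$, so (b) holds for large $N$. Suppose that (c) fails for arbitrarily large $N$. By Lemma \ref{l2}, the offending points, once normalized, have a limit point $(y_k)_{k\geq0}$. It satisfies $y_k=0$ for all $k\ge\alpha$, and its truncations lie in the varieties $V_N$. All derivatives of \eqref{elim} are polynomial identities on these varieties. So $\sum y_kx^k/k!$ is a polynomial of degree in $[a,\alpha)$ that satisfies \eqref{elim}, contrary to Lemma \ref{l3}(ii). Thus (c) holds for large $N$.

It remains to construct an $\alpha$-connection near $\mathcal O$. Put
\[
w_k=\frac{y_{k+1}}{(\alpha-k)y_k},\qquad0\le k<b .
\]
These numbers are all equal on $\mathcal O$. Let $W_1$ and $W_2$ be their geometric means over the blocks $k<a$ and $a\le k<b$, with weights $\pi_k$ given by \eqref{mean} in each block. On $V_N$, \eqref{elim} gives $(W_1/W_2)^{a(b-a)}=1$, so $W_1=W_2$ near $\mathcal O$. Put $\epsilon_k=\pi_k$ on the first block and $\epsilon_k=-\pi_k$ on the second, and let
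\[
S=\sum_{k<b}\frac{\epsilon_k}{\alpha-k},\qquad\theta=\frac1S\sum_{k<b}\frac{\epsilon_k}{\alpha-k}\,\frac{dy_k}{y_k}.
\]
On $\mathcal O$ the weights are uniform in each block, so $S<0$ there. The form $\theta$ is invariant and $\theta(E_0)=1$. Moreover $\theta(\alpha E_0-E_1)=\sum\epsilon_k/S=0$, and $\theta(D)=(W_1-W_2)/S=0$ on $V_N$. Gluing $\theta$ to the local $\alpha$-connections elsewhere again contradicts Lemma \ref{l5}. \qed

\subsection{FROM THE STATISTICS TO THE DIFFERENTIAL SYSTEM}

Let $Q(t)=G^{-1}(1-e^{-t})$ and $f_t(s)=Q(t+s)-Q(t)$, and let $\nu$ be the standard exponential law. Call a sequence of probability measures $\nu_n$ on $[0,\infty)$ \emph{admissible} if $\int e^{\lambda s}d\nu_n\to1/(1-\lambda)$ for every rational $\lambda<1$. Such a sequence converges weakly to $\nu$.

We may write $Y_i=Q(\xi_i)$, with independent $\xi_i$ of law $\nu$. Let $t_n=\xi_{n-k,n}$, and let $\nu_n$ be the empirical law of the numbers $\xi_{n-i+1,n}\wedge\xi_{n-l,n}-t_n$, $1\le i\le k$. Then
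\begin{equation}\label{rep}
j!\,T_n(j)=\int f_{t_n}^j\,d\nu_n .
\end{equation}
Under (K), $t_n-\log(n/k)\to0$ and the limits defining admissibility hold in probability. For $l=0$ the latter is the law of large numbers. The general case follows by H\"older's inequality, since only a fraction $l/k\to0$ of the points is lowered.

The next lemma is a self-improvement of a reverse H\"older inequality, in the spirit of Gehring \cite{gehring}. It is the reason why no moment assumption is needed.

\begin{lemma}\label{l6}
Let $t_n\to\infty$ be a numerical sequence with $t_{n+1}-t_n\to0$, and let $(\nu_n)$ be admissible. Suppose that, for some $1\le p<r$ and all large $n$,
\[
0<\|f_{t_n}\|_{L^r(\nu_n)}\le C\|f_{t_n}\|_{L^p(\nu_n)}<\infty .
\]
Then there are $L$, $C'$ and $\lambda<1/r$ such that, for all large $t$,
\begin{equation}\label{growth}
\Delta(t):=f_t(L)>0\quad\text{and}\quad f_t(s)\le C'e^{\lambda s}\Delta(t)\quad(s\ge0).
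\end{equation}
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality, $f_{t_n}$ is at least half its $L^p(\nu_n)$ norm on a set whose $\nu_n$-measure is bounded below. By monotonicity, there is an integer $L$ such that $f_{t_n}(L-1)\ge\frac12\|f_{t_n}\|_{L^p(\nu_n)}$ for large $n$.

For large $t$, choose $n$ with $t\le t_n\le t+1$. Then $\Delta(t)\ge f_{t_n}(L-1)>0$. Also $f_{t_n}(s)\ge\Delta(t+j)$ for $j\ge1$ and $s\ge j+L$. Hence, for every $S$ and all $t\ge t(S)$,
\[
\sum_{j=1}^Se^{-j}\Delta(t+j)^r\le C_1\Delta(t)^r,
\]
where $C_1$ does not depend on $S$. Fix $S\ge2C_1$ and put $A_j=e^{-j}\Delta(t+j)^r$. The $S$ terms following $A_j$ are all at most $C_1A_j$, and one of them is at most $A_j/2$. Thus $A_j\le C_22^{-j/S}A_0$. Since $f_t(s)\le\sum_{0\le j\le s}\Delta(t+j)$, we obtain \eqref{growth}.
\end{proof}

Under \eqref{growth}, every sequence $t_n'\to\infty$ has a subsequence along which $f_{t_n'}/\Delta(t_n')$ converges pointwise. The limit $f$ is nondecreasing, with $f(0)=0$ and $f(L)=1$; we call it a \emph{Helly limit}. By uniform integrability, the moments of order $j\le r$ with respect to any admissible $(\nu_n')$ converge to $\int f^jd\nu>0$. Consequently
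\begin{equation}\label{equiv}
\int f_{t_n'}^j\,d\nu_n'\sim\int f_{t_n'}^j\,d\nu,\qquad1\le j\le r .
\end{equation}

We also recall two consequences of H\"older's inequality for the moments $\mu_0,\dots,\mu_q$ of a positive measure on $(0,\infty)$. If the measure is not a point mass, then
\begin{equation}\label{strict}
\mu_{p-1}/\mu_p>\mu_{q-1}/\mu_q\qquad(1\le p<q).
\end{equation}
If $\mu_j=j!\sigma^j\mu_0$ for $j=p,q$, then, with $C$ depending only on $p$ and $q$,
\begin{equation}\label{comp}
C^{-1}\le\mu_j/(\sigma^j\mu_0)\le C\qquad(0\le j\le q).
\end{equation}

\begin{lemma}\label{l7}
Let $I=\{p,q\}$ or $\{p,q,r\}$, assume {\rm(K+)}, and suppose that $H_n(j)/H_n(p)\to\chi_\gamma(j)/\chi_\gamma(p)$ in probability for $j\in I$. Then \eqref{growth} holds with $\lambda<1/\max I$, and there are numbers $t_n\to\infty$, with $t_{n+1}-t_n\to0$, that have the following property.

Every Helly limit $f$ of $f_{t_n}/\Delta(t_n)$ is continuous and strictly increasing. If $Z=f(\xi_1)$, $x^*=\sup f$, $m_0(x)=\mathbb P(Z>x)$ and $m_j(x)=\mathbb E(Z-x)_+^j/j!$, then for some positive function $\sigma$,
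\begin{equation}\label{exact}
m_j(x)=\bigl(\chi_\gamma(j)\sigma(x)\bigr)^jm_0(x),\qquad j\in I,\quad0\le x<x^* .
\end{equation}
\end{lemma}

\begin{proof}
Countably many convergences in probability are involved. We can therefore choose one outcome for each $n$ so that they all hold numerically. By \eqref{rep}, Lemma \ref{l6} applies to the resulting $(t_n,\nu_n)$. By \eqref{equiv}, the ratios keep their limits when $\nu_n$ is replaced by $\nu$.

Let $s$ be $0$ or a continuity point of $f$. Choose $n'=n'(n)$ with $t_{n'}-t_n\to s$, taking $n'=n$ if $s=0$. Along the subsequence defining $f$, we have $f_{t_{n'}}/\Delta(t_n)\to f(s+\cdot)-f(s)$ almost everywhere. By dominated convergence,
\begin{equation}\label{pre}
\bigl(e^sm_j(f(s))\bigr)^{1/j}/\chi_\gamma(j)\ \text{ does not depend on }j\in I.
\end{equation}
In particular, when $f(s)<x^*$, the ratio of the $L^q(\nu)$ and $L^p(\nu)$ norms of $f(s+\cdot)-f(s)$ is that of a generalized Pareto law. It is thus a constant greater than $1$.

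If $s^*=\inf\{s:f(s)=x^*\}$ were finite, this ratio would tend to $1$ as $s\uparrow s^*$, or would equal $1$ at $s=0$ if $s^*=0$. So $f<x^*$ everywhere, and the excess of $Z$ over any $x<x^*$ is non-degenerate.

Now \eqref{pre} reads $s=\phi(f(s))$, where
\[
\phi=\text{const}+\frac{p\log m_q-q\log m_p}{q-p}.
\]
The function $\phi$ is locally Lipschitz, and $\phi'>0$ almost everywhere by \eqref{strict}. Hence $f=\phi^{-1}$ is continuous and strictly increasing. Thus $m_0(f(s))=e^{-s}$, and \eqref{pre} becomes \eqref{exact}.
\end{proof}

\subsection{PROOF OF THEOREM \ref{th1} AND COROLLARY \ref{cor}}

By de Haan's criterion \cite{dhf}, $G\in\Gamma_\gamma$ iff there is a positive function $a(t)$ such that
\begin{equation}\label{dh}
f_t(s)/a(t)\to\gamma(1-e^{-s/\gamma})\qquad(t\to\infty,\ s\ge0),
\end{equation}
the limit being $s$ when $\gamma=\infty$. In that case Potter's bounds give $f_t(s)/a(t)\le C_\varepsilon e^{\varepsilon s}$ for each $\varepsilon>0$ and all large $t$. By \eqref{rep},
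\begin{equation}\label{direct}
H_n(j)/a(\log(n/k))\overset{\mathbb P}{\longrightarrow}\chi_\gamma(j)\qquad(j\ge1).
\end{equation}
This proves the direct implications in Theorems \ref{th1} and \ref{th3}(i).

Conversely, assume \eqref{ratios}, and take a Helly limit $f$ as in Lemma \ref{l7}. Put $y(x)=m_r(-x)$, so that $y^{(j)}(x)=m_{r-j}(-x)$. Then \eqref{exact} is the system \eqref{sys} with
\[
(a,b,c)=(r-q,\,r-p,\,r),\qquad\alpha=\gamma+r,\qquad u(x)=\frac{1+r/\gamma}{\sigma(-x)}.
\]
The function $y$ solves an analytic differential equation on $(-x^*,0)$, so it is analytic and Theorem \ref{th2} applies.

If $\gamma<\infty$, we obtain $m_0(x)=(1-x/x^*)^\gamma$.

If $\gamma=\infty$, we obtain that $\sigma$ is constant. Then $x^*=\infty$, because $p!\sigma^p\le(x^*-x)^p$ for all $x<x^*$. Moreover $m_p^{(p)}=(-1/\sigma)^pm_p$, so $m_p$ is a real combination of the functions $e^{-\zeta x/\sigma}$ with $\zeta^p=1$. If some $\zeta\ne1$ occurred, the terms with least $\operatorname{Re}\zeta$ would make $m_p$ change sign or be unbounded. So $Z$ is exponential.

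In both cases $f$ is a multiple of the limit in \eqref{dh}, and $f(L)=1$ determines it. Thus the whole sequence $f_{t_n}/\Delta(t_n)$ converges, locally uniformly. Since $t_{n+1}-t_n\to0$, \eqref{dh} follows. This proves Theorem \ref{th1}.

For the corollary we use the following known facts \cite[Lemma 1]{howmany}. We have $F\in D(\psi_\gamma)$ iff $G\in D(\psi_\gamma)$. We have $F\in D(\varphi_\gamma)$, respectively $F\in D(\Lambda)$, iff $G\in D(\Lambda)$ and $a(t)\to1/\gamma$, respectively $a(t)\to0$. When $G\in D(\Lambda)$, $a(t+s)/a(t)\to1$ locally uniformly. Under (K+), relation \eqref{direct} then shows that $a(t)$ and $H_n(p)$ converge together and to the same limit. \qed

\subsection{PROOF OF THEOREM \ref{th3}(i)}

Apply Lemma \ref{l7} with $I=\{p,q\}$ and $\gamma=\infty$. By the preceding subsection, it suffices to show that $\sigma$ is constant.

Put $R_j=m_{j+p}/m_j$ for $0\le j\le q-p$. Since $p$ divides $q$, \eqref{exact} says that $R_0=\sigma^p$ is the geometric mean of $R_p,R_{2p},\dots,R_{q-p}$. By \eqref{comp}, the ratios $R_i/R_j$ are bounded. So \eqref{mean} writes $R_0$ as a convex combination of $R_p,\dots,R_{q-p}$, with weights bounded below.

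In the time $\tau=\int_0^x\sigma^{-1}$ we have
\[
-\frac{dR_j}{d\tau}=\frac{\sigma m_{j-1}}{m_j}\,(R_{j-1}-R_j),\qquad1\le j\le q-p .
\]
By \eqref{comp}, the coefficients are bounded above and away from zero. Also $\tau\to\infty$ as $x\to x^*$, because $m_q\to0$ while $d\log m_q/d\tau$ is bounded.

After substitution for $R_0$, this is the backward equation of a Markov chain on $\{1,\dots,q-p\}$. Its rates are bounded, and they are bounded below along the cycle $q-p\to\dots\to1\to q-p$. Hence $R(\tau)=\Pi_\tau R(\tau+1)$, where $\Pi_\tau$ is a stochastic matrix with entries at least some fixed $\delta>0$. The bounded function $h=\max_jR_j/\min_jR_j-1$ therefore satisfies $h(\tau)\le(1-\delta)h(\tau+1)$, and so it vanishes. The $R_j$ are all equal, and hence constant. \qed

\subsection{PROOF OF THEOREM \ref{th3}(ii)}

We first locate a root of a trinomial by the triangle method of Bohl \cite{bohl}.

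\begin{lemma}\label{l8}
If $\|q/p\|\ge(90q/p^2)^2$, the equation $qz^{-p}=q-p+pz^{-q}$ has a root with $\operatorname{Re}z>1$.
\end{lemma}

\begin{proof}
Put $\rho=q/p$ and $h(s)=q-p+pe^{-qs}-qe^{-ps}$. For $s\ge0$ we have $0\le h(s)\le pq(q-p)s^2/2$. Let $s_1>0$ solve $qe^{-ps}+pe^{-qs}=q-p$. For $0\le s\le s_1$, the triangle inequalities provide continuous angles $A(s),B(s)\in[0,\pi]$ such that
\[
qe^{-ps}e^{iA}=q-p+pe^{-qs}e^{iB}.
\]
Here $(A,B)=(0,0)$ at $s=0$, and $(A,B)=(0,\pi)$ at $s=s_1$. Choose $s$ with $B-\rho A=2\pi\|\rho\|$. Write $\rho=j\pm\|\rho\|$ with $j$ an integer, and put $\vartheta=(2\pi\pm A)/p$. Then $q\vartheta=2\pi j\pm B$, so $z=e^{s-i\vartheta}$ is a root.

We claim that $(qs)^2\ge\|\rho\|$. We may assume $x=qs\le1$. The law of cosines gives
\[
4p(q-p)e^{-x}\sin^2(B/2)\le2qh(s),
\]
whence $B\le\frac\pi2e^{1/2}x\le2.6x$. The law of sines gives
\[
\rho A\ge\rho\sin A\ge e^{-x}\sin B\ge B-xB-B^3/6 .
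\]
Thus $2\pi\|\rho\|\le xB+B^3/6\le2\pi x^2$, as claimed.

It follows that $s\ge90/p^2>(3\pi/p)^2\ge\vartheta^2$. The hypothesis forces $p>90$, so $|\vartheta|<1$ and $\cos\vartheta\ge e^{-\vartheta^2}$. Hence $\operatorname{Re}z>1$.
\end{proof}

\emph{Step 1: an orbit leaving the exponential.} Consider the equation
\begin{equation}\label{two}
(y^{(q)})^{q-p}\,y^p=(y^{(q-p)})^q .
\end{equation}
It is autonomous in the unknown $\log y-x$. The eigenvalues at the equilibrium $0$ are the numbers $z-1$, where $z$ runs through the roots of the equation in Lemma \ref{l8}. One of them has positive real part. The strong unstable manifold theorem gives a real solution $y\not\equiv e^x$ such that $\log y-x$ and all its derivatives tend to $0$ as $x\to-\infty$.

As long as $y^{(q+1)}>0$ on $(-\infty,x)$, the numbers
\[
\mu_j=j!\,y^{(q-j)}(x)=\int_{-\infty}^x(x-v)^jy^{(q+1)}(v)\,dv,\qquad0\le j\le q,
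\]
are the moments of a positive density. Differentiating \eqref{two} and using \eqref{strict}, we get
\begin{equation}\label{dens}
(q-p)\,\frac{y^{(q+1)}}{y^{(q)}}=pq\Bigl(\frac{\mu_{p-1}}{\mu_p}-\frac{\mu_{q-1}}{\mu_q}\Bigr)>0 .
\end{equation}
So $y^{(q+1)}$ has no first zero, and it stays positive.

Put $\sigma=(y/y^{(q)})^{1/q}$, $J_i=\sigma^iy^{(i)}/y$ and $d\tau=dx/\sigma$. Equation \eqref{two} says that $J_{q-p}=1$. By \eqref{dens}, $J_{q+1}$ is a smooth function of $J=(J_1,\dots,J_q)$, so $J$ obeys a smooth autonomous equation in $\tau$. By \eqref{comp}, it remains in a compact subset of $(0,\infty)^q$, and it therefore exists for all real $\tau$. It tends to the equilibrium $\mathbf 1=(1,\dots,1)$ as $\tau\to-\infty$, and it is not constant.

\emph{Step 2: a function that does not settle down.} We construct $\tilde y$, with $\tilde y^{(q+1)}\ge0$, whose time $\tau$ is unbounded below and whose vector $J$ stays in a compact subset of $(0,\infty)^q$, such that
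\begin{equation}\label{osc}
J_{q-p}\to1\quad\text{but}\quad J\not\to\mathbf1\qquad(\tau\to-\infty).
\end{equation}

Suppose first that $\mathbf1$ is not a limit point of the orbit of Step 1 as $\tau\to+\infty$. Its limit set is then a compact invariant set that avoids $\mathbf1$. Take a complete orbit in this set, and let $\tilde y$ be a corresponding solution of \eqref{two}.

Otherwise $J(\pm\tau_i)\to\mathbf1$ for some $\tau_i\to\infty$. Consider the piece of $y$ between the times $-\tau_i$ and $\tau_i$. At either end $x_i$, the function $y(x_i+\sigma(x_i)x)/y(x_i)$ tends to $e^x$ in $C^{q+1}[-1,1]$. Starting from a large $i$, attach a copy of piece $i+1$ to the left of piece $i$, for each $i$ in turn. Match the values of $y$ and $\sigma$ at the junction by an affine change of $x$ and a multiplication. Then interpolate with a fixed smooth partition of unity on the window $[-1,1]$. On these windows, $J_1,\dots,J_{q+1}$ tend uniformly to $1$. Every piece contains the value $J(0)\neq\mathbf1$, so \eqref{osc} holds.

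\emph{Step 3: the distribution.} As $\tau\to-\infty$, $x$ decreases to some $x_*\ge-\infty$. For $i<q$ we have $\tilde y^{(i)}\to0$, since $d\log\tilde y^{(i)}/d\tau=J_{i+1}/J_i$ is bounded away from zero. If $\tilde y^{(q)}$ had a positive limit, $x_*$ would be finite and $J_{q-p}$ would tend to $q!^{p/q}/p!\ne1$. So $\tilde y^{(q)}\to0$ as well. This function is strictly increasing, by analyticity in the first case of Step 2 and by construction in the second.

After a translation and a multiplication, the formula $1-G(x)=\tilde y^{(q)}(-x)$, $0\le x<-x_*$, defines a continuous d.f. with $G(0)=0$. For it,
\[
\int f_t^j\,d\nu=j!\,\sigma^jJ_{q-j}\qquad(1\le j\le q),
\]
where the right side is evaluated at $-Q(t)$. By \eqref{osc}, Lemma \ref{l6} applies with $\nu_n=\nu$, $t_n=\log n$ and $r=q$. We now use \eqref{rep} and \eqref{equiv} along almost surely convergent subsequences. They show that $H_n(q)/H_n(p)\to1$ in probability under (K).

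Suppose finally that $G\in\Gamma$, with extreme value index $\eta$. By \eqref{growth}, $\eta<1/q$ and the normalized moments of order at most $q$ converge to those of the generalized Pareto law. The numbers $\prod_{i\le j}(1-i\eta)^{-1/j}$ are strictly monotone in $j$ unless $\eta=0$. So $J_{q-p}\to1$ forces $\eta=0$, and then $J\to\mathbf1$, contrary to \eqref{osc}. Hence $G\notin\Gamma$, and therefore $F\notin\Gamma$.

The last assertion of Theorem \ref{th3} follows because $\|q/p\|\ge1/p$ when $p$ does not divide $q$. \qed

\end{document}
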